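# Kernel Choice by the Generalized MMD in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized maximum mean discrepancy (MMD) maximizes the distance between two kernel embeddings over a family of kernels, such as the Gaussian kernels of all bandwidths. It ignores variance, and is therefore considered a poor way to choose a kernel for two-sample testing. We ask which kernel it chooses when the dimension $d$ is large, and find that the bias of its empirical estimate acts as a variance correction. Three results are proved. First, its permutation test satisfies a finite sample power bound with no dependence on the dimension. On the discrete cube, the test detects differences in moments of every order at the minimax rate, without tuning. Second, under the null hypothesis the selected length scale is of order $d^{1/4}$ for isotropic data. The rescaled kernel parameter converges to the first positive zero of an explicit random entire function, whatever the relative growth of dimension and sample size. Third, the limiting power is computed for spherical data. If the bias is removed, or the median heuristic is used, this limit depends on the difference of means alone.

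## 1 Introduction

A bounded measurable positive definite kernel $k$ on a space $M$ maps a probability measure $\mathbb P$ to the element $\mathbb Pk=\int k(\cdot,x)\,d\mathbb P(x)$ of its reproducing kernel Hilbert space (RKHS) $\mathcal H$. The MMD [5] is the resulting distance $\gamma_k(\mathbb P,\mathbb Q)=\|\mathbb Pk-\mathbb Qk\|_{\mathcal H}$. To avoid fixing $k$, Sriperumbudur, Fukumizu, Gretton, Lanckriet and Schölkopf [19] introduced the *generalized MMD*,
$$\gamma(\mathbb P,\mathbb Q)=\sup_{k\in\mathcal K}\gamma_k(\mathbb P,\mathbb Q).$$
Their main examples are the families $\mathcal K_\psi=\{k_\sigma=e^{-\sigma\psi}:\sigma\ge0\}$ with $\psi$ negative definite. These include the Gaussian family $\mathcal K_g$ and the Laplacian family $\mathcal K_l$. They proved that the plug-in estimate $\gamma(\mathbb P_m,\mathbb Q_n)$ is consistent, and observed that it selects a sensible bandwidth in an experiment on the real line. We ask which kernel this estimate selects in high dimensions, and what the resulting test can detect.

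**Power without a variance correction:** Later work argued against maximizing the MMD itself, because kernels differ in their noise levels [6, 20]. Adaptive tests now standardize the statistics or calibrate each bandwidth [2, 12, 16]. The objection seems strongest in high dimensions, where the signal of a narrow kernel can be exponentially smaller than the noise of a wide one. In Section 2, we show that the generalized MMD detects such a signal nonetheless. As a consequence, it detects a squared difference of order $d^{j/2}/\min(m,n)$ between $j$th moment tensors, for every $j$, up to a logarithmic factor that is absent for spherical data. For $j=1,2$ these are the rates of tests designed for means [3] and covariances [1].

**The selected kernel:** High-dimensional analyses of the MMD treat one kernel at a time, mainly with a length scale comparable to the distances between observations [4, 7, 15, 21]. Uniform central limit theorems are known for certain kernel families in fixed dimension [18]. To our knowledge, neither the supremum over all bandwidths nor its maximizer has been analyzed in growing dimension. In Section 3, we obtain their joint limit under the null hypothesis. It is described by the first zero of a function built from Gaussian power series. Such series also describe the fluctuations of the random energy model [9], which the MMD resembles at the selected scale.

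**The role of the bias:** In Section 4, we compute the limiting power for spherical data. We show that the sensitivity to higher moments at these rates is lost when the unbiased estimate is maximized instead. We also exhibit a polynomial gap in sample size between the generalized MMD and bandwidths of the conventional order. All proofs are in the appendix.

## 2 Power of the Generalized MMD Test

Throughout, $\mathcal K=\mathcal K_\psi$, where $\psi\ge0$ is a measurable, symmetric, negative definite kernel with $\psi(x,x)=0$. Since $\gamma_k^2$ is linear in $k$, adding probability mixtures of these kernels to $\mathcal K$ changes nothing.

Let $X_1,\dots,X_m\sim\mathbb P$ and $Y_1,\dots,Y_n\sim\mathbb Q$ be independent, with $m,n\ge2$. Write $Z_1,\dots,Z_N$ for the pooled sample, where $N=m+n$, and put $r=mn/N$. Let $w_i=\sqrt r/m$ for $i\le m$ and $w_i=-\sqrt r/n$ for $i>m$, so that $\sum w_i=0$ and $\sum w_i^2=1$. Define
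$$V(\sigma)=r\gamma_{k_\sigma}^2(\mathbb P_m,\mathbb Q_n)-1=\sum_{i\ne j}w_iw_jk_\sigma(Z_i,Z_j),\qquad T=\sup_{\sigma\ge0}V(\sigma).\tag{1}$$
Thus $T=r\gamma^2(\mathbb P_m,\mathbb Q_n)-1$.

A superscript $\pi$ indicates that the pooled sample has been permuted uniformly at random, and $\Pr_\pi$, $\mathbb E_\pi$ are conditional on the sample. The *generalized MMD test* rejects $\mathbb P=\mathbb Q$ when
$$T>q:=\inf\{t:\Pr\nolimits_\pi(T^\pi>t)\le\alpha\}.$$
By exchangeability, its level is at most $\alpha$.

**Theorem 1 (Power at a flat kernel).** *For all $\alpha,\beta\in(0,1)$ there are constants $c\in(0,1)$ and $C<\infty$, depending only on $\alpha,\beta$, with the following property. Suppose that for some $\sigma,\theta>0$,*
$$\mathbb E\big(k_\sigma(Z_i,Z_j)-\theta\big)^2\le c\theta^2\ \text{ for all }i\ne j,\qquad r\gamma_{k_\sigma}^2(\mathbb P,\mathbb Q)\ge C\theta.\tag{2}$$
*Then the generalized MMD test has power at least $1-\beta$.*

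The uniform deviation bound [19, Theorem 7] guarantees power when $r\gamma^2(\mathbb P,\mathbb Q)$ exceeds a constant. In (2), $\theta$ can be exponentially small in $\sqrt d$. The reason is that $\sum_{i\neq j}w_iw_j=-1$, so a nearly constant kernel gives a *negative* value of $V$. The wide kernels, although noisy, then do not affect the critical value.

On $\mathbb R^d$, let $\Delta_j=\|\mathbb EX_1^{\otimes j}-\mathbb EY_1^{\otimes j}\|$, with the Euclidean norm on tensors.

**Corollary 2 (Moments of every order).** *Let $\mathcal K=\mathcal K_g$. Suppose that for some $b,v>0$ and all $i\ne i'$,*
$$\mathbb E\exp\big(\big|\|Z_i\|^2-b\big|/v\big)\le2,\qquad\mathbb E\exp\big(|\langle Z_i,Z_{i'}\rangle|/v\big)\le2.$$
*Put $L=1$ if all $\|Z_i\|^2=b$ almost surely, and $L=\log(e+r+b/v)$ otherwise. The test has power at least $1-\beta$ if, for some $j\ge1$,*
$$r\Delta_j^2\ge C_j\,v^jL^{2j},$$
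*where $C_j$ depends only on $j,\alpha,\beta$.*

For independent, standardized, uniformly sub-Gaussian coordinates, one can take $b=d$ and $v=O(\sqrt d)$. The same values work, with $L=1$, when $\mathbb Q$ is uniform on $\{-1,1\}^d$ and $\mathbb P\le2\mathbb Q$. In the latter case no test has a better rate.

**Proposition 3 (Optimality).** *Let $\alpha+\beta<1$, $d\ge j$ and $d^{j/2}\le m\le n$, and let $\mathbb Q$ be uniform on $\{-1,1\}^d$. Every level $\alpha$ test has power less than $1-\beta$ at some $\mathbb P\le2\mathbb Q$ with $r\Delta_j^2\ge c_jd^{j/2}$. Here $c_j>0$ depends only on $j,\alpha,\beta$.*

## 3 The Selected Kernel under the Null Hypothesis

We now consider a sequence of problems indexed by $d\to\infty$, and suppress the index.

**Definition 4 (Gaussian distance fluctuations).** *The sequence $(M,\psi,\mathbb P,\mathbb Q)$ has Gaussian distance fluctuations with parameter $\kappa\ge0$ if there are $v>0$ and $a\to\infty$ such that $\xi=a-\psi/v$ satisfies*
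$$\mathbb E\exp\sum_{i<j\le p}s_{ij}\,\xi(Z_i',Z_j')\longrightarrow\mathbb E\exp\sum_{i<j\le p}s_{ij}\,\xi^\infty_{ij},\qquad\xi_{ij}^\infty=G_{ij}+\kappa(G_i+G_j).\tag{3}$$
*This is required for every $p$, all real $s_{ij}$, and every assignment of the laws $\mathbb P,\mathbb Q$ to independent variables $Z'_1,\dots,Z'_p$. The $G_i$ and $G_{ij}=G_{ji}$ are independent standard normal variables.*

**Example 5.** Let $\mathbb P=\mathbb Q$ have i.i.d. coordinates with a fixed law. Let $\psi(x,y)=\sum_l\lambda_l\psi_0(x_l,y_l)$, where $\lambda_l\ge0$ and $\|\lambda\|_\infty/\|\lambda\|_2\to0$. Assume that $\psi_0$ has a finite exponential moment, and that its Hoeffding decomposition $\psi_0=\mathbb E\psi_0+u(x)+u(y)+h(x,y)$ has $h\neq0$. Then (3) holds with
$$v=\|\lambda\|_2\|h\|_{L^2},\qquad a=\|\lambda\|_1\mathbb E\psi_0/v,\qquad\kappa=\|u\|_{L^2}/\|h\|_{L^2}.$$
Indeed, the exponent on the left of (3) is $\sum_l\lambda_l\eta_l/\|\lambda\|_2$, where the $\eta_l$ are i.i.d., centered, and have the variance of the exponent on the right. Expanding their cumulant generating function at zero proves (3). Also $a\to\infty$, because $\|\lambda\|_1\|\lambda\|_\infty\ge\|\lambda\|_2^2$.

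This covers $\mathcal K_g$ and $\mathcal K_l$. After a rotation, it also covers $\mathcal K_g$ with $N(\mu,\Sigma)$ data whenever $\|\Sigma\|_{\rm op}^2/\operatorname{tr}\Sigma^2\to0$. In that case $\kappa=1/\sqrt2$.

Let $\zeta_j,\zeta_j'$ be independent standard normal variables, and define the random entire functions
$$F(s)=\sum_{j\ge1}\sqrt{2\,\frac{(1+2\kappa^2)^j-(2\kappa^2)^j}{j!}}\;\zeta_js^j,\qquad\tilde F(s)=\sum_{j\ge1}\frac{\kappa^j}{\sqrt{j!}}\,\zeta_j's^j,$$
$$\Psi_\kappa(s)=F(s)+\tilde F(s)^2-e^{\kappa^2s^2}.\tag{4}$$
In particular, $\Psi_0(s)=-1+\sqrt2\sum_{j\ge1}\zeta_js^j/\sqrt{j!}$.

Let $\tau_\kappa$ be the first positive zero of $\Psi_\kappa$. By Lemma 11 below, it is finite and has a continuous, strictly increasing distribution function on $(0,\infty)$. Let $t_\alpha$ be its $\alpha$-quantile.

**Theorem 6 (Null limit).** *Assume Gaussian distance fluctuations, and let $m,n\to\infty$ at arbitrary rates.*

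*(i) Suppose $\mathbb P=\mathbb Q$. With probability tending to one, the supremum in (1) is positive and attained. For any maximizer $\hat\sigma$,*
$$\Big(v\hat\sigma,\ -\frac1a\log\big(r\gamma^2(\mathbb P_m,\mathbb Q_n)-1\big)\Big)\xrightarrow{\ \mathcal D\ }(\tau_\kappa,\tau_\kappa).$$
*The number of local maxima of $V$ tends to infinity in probability.*

*(ii) Whether or not $\mathbb P=\mathbb Q$, the critical value satisfies $-a^{-1}\log q\to t_\alpha$ in probability.*

For $\mathcal K_g$ and standard normal data, $v=2\sqrt d$ and $a=\sqrt d$. The selected length scale $\hat\sigma^{-1/2}$ is of order $d^{1/4}$, whereas the median heuristic gives order $d^{1/2}$. In general, $1/\hat\sigma$ has the order of the *standard deviation* of the values $\psi(Z_i,Z_j)$, while the heuristic uses their median.

In the same example, $\gamma^2(\mathbb P_m,\mathbb Q_n)$ equals $1/m+1/n$ up to a relative error exponentially small in $\sqrt d$. The test is decided by this remainder, so it should be computed from the off-diagonal sum in (1).

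## 4 Limiting Power and the Role of the Bias

In this section $\mathcal K=\mathcal K_g$, $\alpha<1/2$ and $m,n\to\infty$. We assume that $\mathbb P,\mathbb Q$ are supported on the sphere $\|x\|^2=d$, and that (3) holds with $v=2\sqrt d$, $a=\sqrt d$ and $\kappa=0$. Then $\xi(x,y)=\langle x,y\rangle/\sqrt d$, and the signal is
$$g(s):=e^{as}\,r\gamma^2_{k_{s/v}}(\mathbb P,\mathbb Q)=\sum_{j\ge1}\frac{r\Delta_j^2}{j!\,d^{j/2}}\,s^j.$$
Let $\Phi$ be the standard normal distribution function.

**Theorem 7 (Limiting power).** *In (i) and (ii), suppose that $\log N=O(\sqrt d)$ and that $e^{-s^2/2}g(s)\to\Theta(s)<\infty$ for every $s>0$.*

*(i) The power of the generalized MMD test tends to the probability that $\Psi_0+\Theta$ has a zero in $(0,t_\alpha)$. This exceeds $\alpha$ unless $\Theta\equiv0$.*

*(ii) Consider the permutation test based on either of the following statistics:*

- *the supremum over $\sigma\ge0$ of the unbiased estimate of $\gamma_{k_\sigma}^2$;*
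- *$V(\sigma)$, where $\sigma>0$ is a symmetric function of the pooled sample with $\sqrt d\,\sigma\to0$ in probability, such as the median heuristic $\sigma=1/\operatorname{median}\|Z_i-Z_j\|^2$.*

*Its power tends to $\Phi\big(\Phi^{-1}(\alpha)+\Theta'(0)/\sqrt2\big)$, where $\Theta'(0)=\lim r\Delta_1^2/\sqrt d$.*

*(iii) If $s=s_d>0$ is deterministic, $s\to0$ and $g(s)/s\to0$, then the power of the permutation test based on $V(s/v)$ tends to $\alpha$.*

**Example 8.** Let $\mathbb Q$ be uniform on $\{-1,1\}^d$, and let $d\mathbb P=(1+x_1\cdots x_j)\,d\mathbb Q$ for a fixed $j\ge2$. The first $j$ coordinates contribute at most $j/\sqrt d$ to $|\xi|$, so (3) follows from Example 5. Here
$$g(s)=r\sinh^j(s/\sqrt d)\cosh^{d-j}(s/\sqrt d).$$
If $r/d^{j/2}\to\vartheta\in(0,\infty)$ and $m\asymp n$, then $\Theta(s)=\vartheta s^j$. The generalized MMD test has nontrivial limiting power, which tends to one as $\vartheta\to\infty$. Its unbiased version has limiting power $\alpha$ for every $\vartheta$.

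By (iii), a single kernel with deterministic $\sigma\asymp1/d$ has trivial power whenever $r=o(d^{j-1/2})$. This includes the kernel that maximizes the *population* MMD: we have $\gamma^2_{k_\sigma}(\mathbb P,\mathbb Q)=p^j(1-p)^{d-j}$ with $p=(1-e^{-4\sigma})/2$, which is largest at $p=j/d$. Maximizing the empirical MMD thus needs polynomially fewer observations than testing with the population maximizer.

## 5 Conclusions

In high dimensions, the generalized MMD passes over the wide kernels, whose fluctuations are dominated by the negative mean of (1). It selects the first scale at which this mean is overcome, and at that scale the kernel responds to moments of all orders. A single kernel placed at this scale would give the same rates, but the generalized MMD finds the scale unaided.

Theorem 1 holds on any space, whereas the null limit requires (3). We have computed the exact power only for spherical data, and have not determined the best logarithmic factor in Corollary 2.

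## A Proofs

For a symmetric array $A=(A_{ij})_{i\ne j}$, let $\bar A_{XX},\bar A_{YY},\bar A_{XY}$ be its averages within and between the two samples. Let $\|A\|^2$ be the average of all $|A_{ij}|^2$. Define
$$U(A)=r(\bar A_{XX}+\bar A_{YY}-2\bar A_{XY}),\qquad B(A)=\tfrac nN\bar A_{XX}+\tfrac mN\bar A_{YY}.$$
Then
$$W(A):=\sum_{i\ne j}w_iw_jA_{ij}=U(A)-B(A),\qquad W(1)=-1.$$
Kernels are identified with their arrays on the sample, and operations on arrays are entrywise. The unbiased estimate of $\gamma_k^2$ is $U(k)/r$.

### A.1 Proof of Theorem 1

We use two known inequalities.

- *Bonami's inequality* [14, Chapter 9]. A polynomial $p$ of degree at most $j$ in independent Rademacher variables satisfies $\mathbb Ep^4\le9^j(\mathbb Ep^2)^2$.
- *Móricz's inequality* [13, Theorem 1]. Suppose $u_l\ge0$ and $\mathbb E(\sum_{l\in I}\eta_l)^4\le(\sum_{l\in I}u_l)^2$ for every interval $I$ of indices. Then $\mathbb E\max_p(\sum_{l\le p}\eta_l)^4\le C(\sum_lu_l)^2$, with $C$ universal.

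The reduction to Rademacher variables in the next lemma follows the method of [10].

**Lemma 9.** *There is a universal $C_0\ge1$ such that, for every fixed sample and real symmetric array $A$,*
$$\mathbb E_\pi\sup_\phi\big|W^\pi(A\,\phi(\psi))\big|\le C_0\|A\|,$$
*where $\phi$ ranges over all monotone functions with values in $[0,1]$.*

*Proof.* The contribution of $B$ is at most $\mathbb E_\pi B^\pi(|A|)\le\|A\|$. To treat $U$, assume without loss of generality that $m\le n$. Then $U(A)$ is the average, over injections $\iota:\{1,\dots,m\}\to\{m+1,\dots,N\}$, of
$$\frac r{m(m-1)}\sum_{i\ne j\le m}\big(A_{ij}+A_{\iota i,\iota j}-A_{i,\iota j}-A_{\iota i,j}\big).$$
By convexity it suffices to treat one $\iota$. Swap each pair of positions $i,\iota i$ independently with probability $1/2$. This preserves the law of $\pi$ and multiplies the $(i,j)$ summand by $\rho_i\rho_j$, where the $\rho_i$ are independent Rademacher variables.

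Given $\pi$, we are left with four sums of the form $\sum_{i\ne j}\rho_i\rho_jb_{ij}\phi(c_{ij})$. Order the terms of such a sum by $c_{ij}$. By summation by parts, the supremum of its absolute value over $\phi$ is at most twice the largest absolute partial sum of the terms $\rho_i\rho_jb_{ij}$. The sum of these terms over any interval $I$ has variance at most $2\sum_Ib_{ij}^2$. The two inequalities above therefore bound the expected supremum by $C(\sum b_{ij}^2)^{1/2}$.

Finally, $\mathbb E_\pi\sum b_{ij}^2=m(m-1)\|A\|^2$ and $r\le m\le\sqrt{2m(m-1)}$. $\square$

**Lemma 10.** *Let $k$ be a bounded measurable positive definite kernel and $f=\mathbb Pk-\mathbb Qk$. Let $\tilde k_{ij}$ be $k(Z_i,Z_j)$, centered in each variable under that variable's law. Then*
$$U(k)=r\gamma_k^2+\Lambda(k)+U(\tilde k),\qquad\Lambda(k)=2r\big[(\mathbb P_m-\mathbb P)f-(\mathbb Q_n-\mathbb Q)f\big].$$
*The last two terms are centered and orthogonal, and*
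$$\mathbb E\Lambda(k)^2\le4\lambda r\|f\|_{\mathcal H}^2,\qquad\mathbb EU(\tilde k)^2\le4\max\mathbb E\tilde k_{ij}^2,\qquad\lambda^2\le\max\mathbb E\tilde k_{ij}^2,$$
*where $\lambda$ is the larger operator norm of the covariance operators of $k(\cdot,X_1)$ and $k(\cdot,Y_1)$.*

*Proof.* The identity is the Hoeffding decomposition. The variances of $f(X_1)$ and $f(Y_1)$ are at most $\lambda\|f\|_{\mathcal H}^2$, which gives the first bound. The second follows from orthogonality of the $\tilde k_{ij}$, $i<j$, and from
$$\tfrac2{m(m-1)}+\tfrac2{n(n-1)}+\tfrac4{mn}\le4/r^2.$$
For the third, the squared Hilbert–Schmidt norm of either covariance operator equals $\mathbb E\tilde k_{ij}^2$ for a pair in the corresponding sample. $\square$

*Proof of Theorem 1.* Take $c=\beta\alpha^2/(8C_0^2)$ and put $K=k_\sigma/\theta$. By Markov's inequality, with probability at least $1-\beta/2$ we have $\|K-1\|\le\alpha/(2C_0)$. Fix such a sample.

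For $0\le t\le1$, the function $\phi_t(y)=(y^t-1)/(y-1)$, with $\phi_t(1)=t$, is nonincreasing on $(0,\infty)$ by concavity of $y^t$. Its values lie in $[0,1]$, and
$$V^\pi(t\sigma)=\theta^t\big\{W^\pi\big((K-1)\phi_t(K)\big)-1\big\}.$$
By Lemma 9, this is negative for all $t\in[0,1]$ with conditional probability at least $1-\alpha/2$.

For $t\ge1$, write $k_{t\sigma}=k_\sigma e^{-(t-1)\sigma\psi}$. Since $\|k_\sigma\|\le2\theta$, Lemma 9 gives $\sup_{t\ge1}V^\pi(t\sigma)\le4C_0\theta/\alpha$ with conditional probability at least $1-\alpha/2$. Hence
$$q\le4C_0\theta/\alpha.$$

Now let $\mu=r\gamma_{k_\sigma}^2(\mathbb P,\mathbb Q)$. Centering in both variables is an orthogonal projection that annihilates constants, so $\mathbb E\tilde k_{ij}^2\le\theta^2$. By Lemma 10, $U(k_\sigma)$ has mean $\mu$ and variance at most $4\theta\mu+4\theta^2$. Also $B(k_\sigma)\ge0$ has mean at most $2\theta$. If $\mu\ge C\theta$ with $C$ large, the inequalities of Chebyshev and Markov give, with probability at least $1-\beta/2$,
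$$T\ge U(k_\sigma)-B(k_\sigma)\ge\mu/2-8\theta/\beta>4C_0\theta/\alpha.\qquad\square$$

### A.2 Proof of Corollary 2

Put $u(x)=(\|x\|^2-b)/v$, $\sigma=s/v$ and $\theta=e^{-2\sigma b}$. By convexity, $\eta=2b-\|Z_i-Z_{i'}\|^2$ satisfies $\mathbb Ee^{|\eta|/(4v)}\le2$. For $0<s\le1/8$,
$$|k_\sigma/\theta-1|=|e^{s\eta/v}-1|\le8s\,e^{|\eta|/(8v)}.$$
The first condition in (2) therefore holds for $0<s\le s_0:=\sqrt{c/128}$. Expanding $e^{2\sigma\langle x,y\rangle}$ gives
$$\frac{\gamma_{k_\sigma}^2(\mathbb P,\mathbb Q)}\theta=\sum_{i\ge0}\frac{(2s/v)^i}{i!}\|M_i(s)\|^2,\qquad M_i(s)=\int x^{\otimes i}e^{-su(x)}\,d(\mathbb P-\mathbb Q)(x).\tag{5}$$
If $u=0$ almost surely, then $\|M_j(s_0)\|=\Delta_j$ and Theorem 1 applies.

In general, let $\varphi(s)=\langle M_j(s),M_j(0)\rangle/\Delta_j$, so that $\varphi(0)=\Delta_j$. Since $\|x\|^2\le(b+v)(1+|u(x)|)$, this function is analytic on the complex disc $|s|<1/2$ and bounded there by $H=O_j((b+v)^{j/2})$. Its Taylor polynomial $p$ of degree $\ell$ satisfies $|\varphi-p|\le2^{-\ell}H$ on $[0,s_0]$. Taking $C_j\ge1$, we have $\Delta_j^2\ge v^j/r$. Hence some positive integer $\ell=O_j(L)$ makes this error at most $\Delta_j/4$.

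Markov's polynomial inequality gives $|p'|\le(2\ell^2/s_0)\max_{[0,s_0]}|p|$ on $[0,s_0]$. Consequently there is $s\in[s_0/(4\ell^2),s_0]$ with $|p(s)|\ge\frac12\max_{[0,s_0]}|p|\ge\Delta_j/2$. At this point $\|M_j(s)\|\ge\Delta_j/4$. The $j$th term of (5) gives the second condition in (2) when $C_j$ is large enough. $\square$

### A.3 Proof of Proposition 3

We use Ingster's mixture method [8]. Let $h$ be uniform on the unit sphere of the subspace of $L^2(\mathbb Q)$ spanned by the $J=\binom dj$ multilinear monomials of degree $j$. For $\epsilon\le1/2$, put
$$f_h=\epsilon(\tanh h-\mathbb Q\tanh h),\qquad d\mathbb P_h=(1+f_h)\,d\mathbb Q.$$
Then $\mathbb P_h$ is a probability measure and $\mathbb P_h\le2\mathbb Q$.

The inequalities of Bonami and Paley–Zygmund give $\mathbb Q(h^2\ge1/2)\ge9^{-j}/4$. The degree $j$ coefficients of $f_h$ are entries of the tensor defining $\Delta_j$. Therefore
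$$\Delta_j\ge\langle f_h,h\rangle=\epsilon\,\mathbb Q(h\tanh h)\ge c_j'\epsilon.$$

Let $h'$ be an independent copy of $h$. The function $h\mapsto\langle f_h,f_{h'}\rangle$ is odd and $\epsilon^2$-Lipschitz. A centered $1$-Lipschitz function $\eta$ on the unit sphere of $\mathbb R^J$ satisfies $\mathbb Ee^{t\eta}\le e^{Ct^2/J}$, with $C$ universal [11]. Hence
$$1+\chi^2\big(\mathbb E_h\mathbb P_h^{\otimes m},\mathbb Q^{\otimes m}\big)=\mathbb E\big(1+\langle f_h,f_{h'}\rangle\big)^m\le e^{Cm^2\epsilon^4/J}.$$
Choose $\epsilon^2=c'\sqrt J/m$, with $c'\le1/4$ so small that the total variation distance is below $1-\alpha-\beta$. This choice is allowed because $\sqrt J\le m$. The second sample has the same law under both hypotheses, so the average power is below $1-\beta$. Since $r\ge m/2$ and $J\ge(d/j)^j$, every $\mathbb P_h$ has the required separation. $\square$

### A.4 Proof of Theorem 6

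We need three lemmas. The first concerns the zeros of the limit.

**Lemma 11.** *Almost surely, $\Psi_\kappa$ has infinitely many positive zeros. The law of $\tau_\kappa$ charges every open interval in $(0,\infty)$. Moreover, let $\Theta$ be a deterministic entire function with $\Theta(0)=0$ and $\Theta\ge0$ on $(0,\infty)$. Then almost surely $\Psi_\kappa+\Theta$ has a positive zero and all its positive zeros are simple. The law of the first has no atoms.*

*Proof.* The covariances of $F$ and $\tilde F$ are
$$2e^{2\kappa^2st}(e^{st}-1)\quad\text{and}\quad e^{\kappa^2st}-1.\tag{6}$$
As $s\to\infty$, the last two terms of (4) are negligible in $L^1$ compared with the standard deviation of $F(s)$. For fixed $p$, the correlations between $F(s),F(2s),\dots,F(ps)$ tend to zero. Thus the signs of $\Psi_\kappa$ at these points converge in law to independent fair signs. Letting $p\to\infty$ shows that there are infinitely many zeros almost surely. Since $\Psi_\kappa(0)+\Theta(0)=-1$, the function $\Psi_\kappa+\Theta$ has a zero in $(0,\tau_\kappa]$.

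Write $\Psi_\kappa(s)+\Theta(s)=\sqrt2\zeta_1s+H(s)$, with $H$ independent of $\zeta_1$. A multiple positive zero forces $-\sqrt2\zeta_1$ to be a critical value of the nonconstant analytic function $H(s)/s$. There are countably many such values, so this has probability zero. Conditioning on $H$ also shows that a given point is a zero with probability zero.

Finally, the coefficients of $F$ are independent nondegenerate normal variables, and both series converge locally uniformly. For any real polynomial $p$ with $p(0)=0$, the pair $(F,\tilde F)$ therefore lies in any given uniform neighborhood of $(p,0)$ on $[0,2t]$ with positive probability. Hence $\Psi_\kappa$ is arbitrarily close to $s/t-1$ on $[0,2t]$ with positive probability, which places $\tau_\kappa$ near $t$. $\square$

Let $\mathcal E$ be the space of entire functions with locally uniform convergence. By Cauchy's formula and Montel's theorem, a sequence of random elements of $\mathcal E$ is tight if its pointwise second moments are bounded on each disc; see also [17]. Put
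$$S(z)=W(e^{z\xi}),\qquad\text{so that}\qquad V(s/v)=e^{-as}S(s).$$

**Lemma 12.** *Under the assumptions of Theorem 6, every subsequence has a further subsequence along which the following holds for almost all realizations of the samples. The norms $\|e^{R|\xi|}\|$ are bounded for each $R$, and the conditional law of $S^\pi$ converges in $\mathcal E$ to that of $e^{(1/2+\kappa^2)z^2}\Psi_\kappa(z)$.*

*Proof.* First consider $S^\infty(s)=W(e^{s\xi^\infty})$, formed from the array in (3). Put $E_i(s)=e^{\kappa sG_i-\kappa^2s^2/2}$ and $H_{ij}(s)=e^{sG_{ij}-s^2/2}-1$. Since $\sum w_i=0$,
$$e^{-(1/2+\kappa^2)s^2}S^\infty(s)=2\sum_{i<j}w_iw_jE_iE_jH_{ij}+\Big(\sum_iw_i(E_i-1)\Big)^2-\sum_iw_i^2E_i^2.$$
We have $\max|w_i|\to0$ and $\mathbb EE_i(s)E_i(t)=e^{\kappa^2st}$. The last sum therefore tends to $e^{\kappa^2s^2}$ in probability. The sum inside the square converges to $\tilde F$ in finite-dimensional distributions.

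Given $(G_i)$, the first sum has independent centered terms. Its conditional covariance is
$$4(e^{st}-1)\sum_{i<j}w_i^2w_j^2E_i(s)E_i(t)E_j(s)E_j(t),$$
which tends in probability to the first expression in (6). The sum of the conditional fourth moments has expectation $O((\sum w_i^4)^2)\to0$. By Lyapunov's theorem, the first sum converges to $F$, jointly with and independently of $\tilde F$. So $S^\infty$ has the asserted finite-dimensional limits.

We transfer this to $S^\pi$ by comparing moments. Expand a product of $p$ values of $S^\pi$, and group the terms by the pattern of coincidences among the $2p$ indices. Each pattern is a loopless multigraph $\Gamma$ with edges $e_1,\dots,e_p$, and
$$\mathbb E_\pi\prod_{l=1}^pS^\pi(s_l)=\sum_\Gamma c_\Gamma t_\Gamma,\qquad c_\Gamma=\sum_\iota\prod_xw_{\iota(x)}^{\deg x},\qquad t_\Gamma=\operatorname*{average}_\iota\,\exp\sum_ls_l\xi_{\iota(e_l)}.\tag{7}$$
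Here $\iota$ ranges over injections of the vertices $x$ of $\Gamma$ into $\{1,\dots,N\}$.

By inclusion–exclusion, $c_\Gamma$ is a fixed polynomial in the power sums $\sum_iw_i^\ell$. These equal $0$ for $\ell=1$, equal $1$ for $\ell=2$, and tend to $0$ for $\ell\ge3$. So $c_\Gamma$ converges.

By (3), the terms averaged in $t_\Gamma$ have bounded second moments for large $d$. Their means tend to the corresponding expectation $t_\Gamma^\infty$ for $\xi^\infty$. Terms with disjoint index sets are independent, so $\operatorname{Var}t_\Gamma=O(1/N)$. Thus $t_\Gamma\to t_\Gamma^\infty$ in probability. Pass to a subsequence along which this holds almost surely for all $\Gamma$ and all rational $s_l$. The graph with one edge gives the bound on $\|e^{R|\xi|}\|$.

The same expansion gives $\mathbb E\prod_lS^\infty(s_l)=\sum c_\Gamma t_\Gamma^\infty$. All moments of $S^\infty$ are therefore bounded, and so converge to those of its limit. By (7), the conditional moments of $S^\pi$ have the same limits. The limiting vectors are polynomials of degree at most two in Gaussian variables, so they have exponential moments and are determined by their moments. This proves convergence at rational points.

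Finally, (7) with $(s_1,s_2)=(z,\bar z)$ gives $\mathbb E_\pi|S^\pi(z)|^2\le C\|e^{|z||\xi|}\|^2$, which proves tightness. $\square$

**Lemma 13.** *Let $S_d\to S_*$ locally uniformly on $[0,\infty)$, where all functions are real and continuous. Suppose that $S_*<0$ on $[0,\tau)$ and $S_*>0$ immediately to the right of $\tau>0$. Let $a\to\infty$, and suppose that for some $R<\infty$ and $\tau'>\tau$, eventually*
$$\sup_{s\ge R}e^{-as}S_d(s)\le e^{-a\tau'}.$$
*Then $T_d=\sup_{s\ge0}e^{-as}S_d(s)$ is eventually positive and attained. Both $-a^{-1}\log T_d$ and all maximizers tend to $\tau$.*

*Proof.* Fix a small $\epsilon>0$. For large $d$, evaluation at $\tau+\epsilon$ gives $T_d\ge c_\epsilon e^{-a(\tau+\epsilon)}$ with $c_\epsilon>0$. The function $e^{-as}S_d(s)$ is negative on $[0,\tau-\epsilon]$. For each $0\le t<\tau'$ it is at most $Ce^{-at}$ on $[t,\infty)$. Apply this with $t=\tau-\epsilon$ and $t=\tau+2\epsilon$. $\square$

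*Proof of Theorem 6.* Fix a subsequence and a realization as in Lemma 12. For each integer $R\ge1$, Lemma 9 gives
$$\mathbb E_\pi\sup_{s\ge R}|V^\pi(s/v)|\le C_0e^{-aR}\|e^{R\xi}\|.$$
Hence $\eta_R:=e^{a(R-1)}\sup_{s\ge R}|V^\pi(s/v)|\to0$ in conditional probability. By Skorokhod's theorem, we may assume that $(S^\pi,\eta_1,\eta_2,\dots)$ converges almost surely.

By Lemma 11, Lemma 13 then applies with any integer $R>\tau_\kappa+1$. This proves the limit in (i) for the permuted sample, conditionally on the data. The number of sign changes of $V^\pi$ also tends to infinity, and therefore so does its number of local maxima.

If $\mathbb P=\mathbb Q$, the permuted and original samples have the same law, and (i) follows by bounded convergence. In all cases, $\Pr_\pi(T^\pi>e^{-at})\to\Pr(\tau_\kappa<t)$ in probability for each $t>0$. Taking $t$ on either side of $t_\alpha$ proves (ii). $\square$

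### A.5 Proof of Theorem 7

The decomposition in Lemma 10, applied to $k=e^{z\xi}$, reads
$$S(z)=g(z)+\Lambda(z)+D(z)-B(z),\tag{8}$$
where $D(z)=U(\tilde k)$. We treat the three random terms in turn.

*The term $B$.* For real $s$, $B(s)$ has mean tending to $e^{s^2/2}$ and variance $O(1/m+1/n)$. By the tightness criterion, $B(z)\to e^{z^2/2}$ in probability in $\mathcal E$. The same argument applies to $B^\pi$.

*The term $D$.* Write $D=\sum_{i\ne j}u_{ij}\tilde k_{ij}$, where $|u_{ij}|\le2|w_iw_j|$. Expand a mixed moment over multigraphs, now recording the sample to which each vertex belongs. Graphs with a vertex of degree one contribute zero. The others have bounded coefficients, since $\sum|w_i|^\ell\le1$ for $\ell\ge2$.

In the expectation of a product, replace each factor $\tilde k_{ij}$ by
$$k(Z_i,Z_j)-k(Z_i,Z_j^*)-k(Z_i^*,Z_j)+k(Z_i^*,Z_j^*),\tag{9}$$
using fresh independent copies for every factor. The expectation is unchanged, and becomes a finite signed sum of expectations of the form (3). Its limit therefore does not depend on the sample labels.

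Thus $D$ has the same limiting moments as when both samples come from $\mathbb P$. In that case $D=S+B$, whose limit is given by Lemma 12, and the moments converge because they are all bounded. The method of moments and the tightness criterion give
$$D(z)\xrightarrow{\ \mathcal D\ }e^{z^2/2}(\Psi_0(z)+1)\quad\text{in }\mathcal E.$$

*The term $\Lambda$.* For $s>0$, let $\lambda_s$ be the quantity $\lambda$ of Lemma 10 for the kernel $e^{s\xi}$. The fourth power of either covariance operator has trace $\mathbb E\tilde k_{12}\tilde k_{23}\tilde k_{34}\tilde k_{41}$, with the four variables drawn from the corresponding law. Apply (9) and (3). Since $\kappa=0$, the four limiting factors are independent and centered. Hence $\lambda_s\to0$.

The kernel $e^{s\xi}$ has the feature map $x\mapsto\bigoplus_j(s^j/(j!\,d^{j/2}))^{1/2}x^{\otimes j}$. For $|z|=s$, a coefficient vector for $(\mathbb P-\mathbb Q)e^{z\xi}$ is obtained from the difference of the mean features by multiplying its $j$th component by $(z/s)^j$. This preserves the norm. Applying the variance bound of Lemma 10 to real and imaginary parts gives
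$$\mathbb E|\Lambda(z)|^2\le4\lambda_{|z|}\,g(|z|).\tag{10}$$

*Part (i).* Since $|g(z)|\le g(|z|)$, Vitali's theorem shows that $g$ converges in $\mathcal E$. Its limit $e^{z^2/2}\Theta(z)$ has nonnegative coefficients and vanishes at zero. By (10) and Cauchy's formula, $\Lambda\to0$ in probability in $\mathcal E$. Thus (8) gives
$$S(z)\xrightarrow{\ \mathcal D\ }e^{z^2/2}(\Psi_0(z)+\Theta(z)).\tag{11}$$

For $s\ge R$, both $V(s/v)$ and $U(k_{s/v})$ are at most $r(\bar A_{XX}+\bar A_{YY})$ with $A=k_{R/v}$. This bound has expectation $O(Ne^{-aR})$. Choose $K$ with $\log N\le Ka$. Then
$$e^{a(R-K-1)}\sup_{s\ge R}\max\{V(s/v),U(k_{s/v}),0\}\to0\quad\text{in probability},\tag{12}$$
and likewise after permutation.

As in the proof of Theorem 6, Lemmas 11 and 13 show that $-a^{-1}\log T$ converges in law to the first positive zero of $\Psi_0+\Theta$. Its law has no atoms, so Theorem 6(ii) gives the limiting power.

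If $\Theta\not\equiv0$, then $\Theta>0$ on $(0,\infty)$. The limiting rejection event contains $\{\tau_0<t_\alpha\}$. It also contains the disjoint event that $\Psi_0$ is sufficiently close to $s/t-1$ on $[0,t_\alpha]$, where $t$ is slightly larger than $t_\alpha$. That event has positive probability by the proof of Lemma 11.

*Part (ii).* Let $\ell=\sqrt2\zeta_1+\Theta'(0)$. For a single bandwidth $\sigma=s/v$, the statistic is an increasing function of $(S(s)+1)/s$. Since $S(0)=-1$ and $s\to0$ in probability, (11) shows that this ratio converges in law to $\ell$. By Lemma 12, its permutation law converges to that of $\sqrt2\zeta_1$. This gives the stated power.

For the unbiased estimate, $U(k_{s/v})=e^{-as}(S+B)(s)$. The function $(S+B)(s)/s$ converges in law in $\mathcal E$ to a function with value $\ell$ at zero. The factor $ase^{-as}$ has maximum $1/e$ at $s=1/a$, and tends to zero uniformly away from the origin. Together with (12), this yields
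$$a\sup_{s\ge0}U(k_{s/v})\xrightarrow{\ \mathcal D\ }\max(\ell,0)/e.$$
Under permutation the same holds with $\Theta=0$. Since $\alpha<1/2$, the limiting critical value is $\sqrt2\,\Phi^{-1}(1-\alpha)/e>0$, and the stated power follows.

*Part (iii).* The limits of $B$ and $D$ did not use convergence of $g$. They give $(B(s)-1)/s\to0$ in probability and $D(s)/s\to\sqrt2\zeta_1$ in law. Lemma 10 and (3) give
$$\lambda_s^2\le\max\mathbb E(e^{s\xi_{ij}}-1)^2=O(s^2).$$
By (10), $\mathbb E\Lambda(s)^2/s^2=O(g(s)/s)\to0$. Hence (8) shows that $(S(s)+1)/s$ converges in law to $\sqrt2\zeta_1$, which is also the limit of its permutation law. $\square$
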